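# Undecidability of the Choice of Ring in Linear-programming Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the linear-programming (LP) decoder for non-binary linear codes depends on the ring, when the channel is $q$-ary symmetric. For a fixed Tanner graph and fixed error positions, we prove that the uncorrected error vectors are those lying in one of finitely many linear codes. The equations of these codes are the same for all finite commutative rings and all invertible edge labels, but they cannot be computed from the graph. Given a parity-check matrix with entries $0$ and $1$, it is undecidable whether there is a finite ring over which the LP decoder corrects two errors. This holds for row weight at most $8$ and column weight at most $4$, and no computable function of the length bounds the size of the smallest such ring. Over $\mathbb Z_q$, with $q$ written in binary, deciding whether a given double error is corrected is EXPTIME-complete. The effect of the ring is illustrated for the ternary Golay code.

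## 1 Introduction

Codes over large alphabets are attractive when symbols are to be mapped directly to modulation signals. A designer who has found a good Tanner graph must then choose an alphabet, and would like to know what this choice does to the decoder.

LP decoding was introduced for binary codes in [1]. It was extended to codes over arbitrary finite rings by Flanagan, Skachek, Byrne and Greferath [2]. Faster non-binary decoders were developed in [3], [4], [5]; all of them keep about $q$ numbers for each code symbol. Error-correction guarantees were obtained for expander codes in [6] and for cycle codes in [7]. The guarantee in [7] depends on the degree and girth of the graph, and not on the alphabet size.

In this work, we fix the graph and let the ring of [2] vary. A matrix of zeros and ones defines a code over every ring, so we may ask: *over which rings does the LP decoder correct two errors?* For maximum-likelihood (ML) decoding the answer is simple, since $\mathbb F_5$ works whenever any ring does.

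For LP decoding we first show that the answer is algebraic. Although the linear program grows with the ring, its outcome on the $q$-ary symmetric channel is determined by a finite list of linear equations in the error values, provided that the ring is commutative and the edge labels are units (Theorem 3.1). We then show that this list cannot be computed, and that the existence of a suitable ring is undecidable (Theorem 6.1). The same construction shows, without any complexity assumption, that no algorithm finds the outcome of LP decoding over $\mathbb Z_q$ in time polynomial in $\log q$ and the size of the matrix (Theorem 6.2).

We know of no earlier results of these kinds for LP decoding. The closest hardness result appears to be that of Průša and Werner [8], who showed that the local relaxation of a graphical model is as hard as general linear programming. Their alphabet is explicit, so their problem remains in P. The existence of a suitable alphabet is known to be undecidable for network coding [9], by unrelated methods. Our reductions start from two theorems of Jeż and Okhotin [10], [11] on equations over sets of integers. The elementary inequalities that we use at check nodes are of the subadditive type introduced by Gomory [13].

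## 2 General Settings

Let $R$ be a finite ring with $q$ elements and with identity $1\ne0$. Let $H$ be an $m\times n$ parity-check matrix over $R$. Denote by $\mathcal I_j$ the support of row $j$, and by
$$\mathcal C_j=\Big\{b\in R^{\mathcal I_j}:\ \sum_{i\in\mathcal I_j}H_{j,i}b_i=0\Big\}$$
its local code. We write $[\,\cdot\,]$ for the indicator of a statement, and $\mathbb N=\{1,2,\dots\}$.

A point of the polytope $\mathcal Q$ of [2] consists of a probability distribution $f_i$ on $R$ for each position $i$, and a probability distribution $w_j$ on $\mathcal C_j$ for each check $j$. The marginal of $w_j$ at $i\in\mathcal I_j$ must be $f_i$. We put $\mu_i=1-f_i(0)$, and call the point *nonzero* if some $\mu_i>0$.

The channel is the $q$-ary symmetric channel, with the transmitted symbol the most likely output. Translation by a codeword permutes $\mathcal Q$, so we assume that the zero word was sent. Let $y$ be the error vector and $T$ its support. Up to a positive factor, the objective function of [2] is
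$$\operatorname{cost}_y(f)=\sum_{i\notin T}\mu_i-\sum_{i\in T}f_i(y_i).\tag{1}$$
The decoder outputs a codeword if that codeword is the unique minimizer, and otherwise declares an error.

**Definition 2.1.** The decoder *corrects* $y$ if every nonzero point of $\mathcal Q$ has positive cost. It *fails strictly* on $y$ if some point has negative cost. It *corrects $t$ errors* if it corrects every $y$ of weight at most $t$.

A point of $\mathcal Q$ is determined by its weights on nonzero symbols and nonzero local codewords, and the cost is linear in these weights. Any nonnegative weights with consistent marginals on the nonzero symbols give a point of $\mathcal Q$ after scaling. Any nonzero point may be rescaled so that $\sum_i\mu_i=1$.

If the nonzero entries of $H$ are units, then no local codeword has weight one, and therefore
$$\mu_i\le\sum_{i'\in\mathcal I_j\setminus\{i\}}\mu_{i'}\qquad(i\in\mathcal I_j).\tag{2}$$

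The following proposition treats the two problems closest to ours.

**Proposition 2.1.** *Let $H$ have entries in $\{0,1\}$ and row weights at most $d$.*

1. *If the code has minimum distance at least $5$ over some ring, then it has over $\mathbb F_5$.*
2. *If the LP decoder corrects one error over some ring, then it does so over $\mathbb F_p$ for every prime $p>d$.*

**Proof.**

1. An integer relation among columns, with coprime coefficients, gives a nonzero codeword over every ring. Hence any set of at most four columns is independent over $\mathbb Q$. A $0/1$ determinant of order at most four has absolute value at most $3$, so these columns remain independent modulo $5$.

2. The code has no word of weight one or two, so the columns of $H$ are nonzero and distinct. Suppose that, over $\mathbb F_p$, a nonzero point has cost at most $0$ for an error $e$ at position $i$. For each check $j$ containing $i$,
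$$f_i(e)\le\mu_i\le\sum_{i'\in\mathcal I_j\setminus\{i\}}\mu_{i'}\le\sum_{i'\ne i}\mu_{i'}\le f_i(e).$$
Equality holds throughout. Thus some $i'\neq i$ has $\mu_{i'}>0$. Every such $i'$ lies in all the checks containing $i$, and takes only the values $0$ and $-e$. A check not containing $i$ therefore sees only these two values. Since $p>d$, it sees only the zero word. Hence columns $i$ and $i'$ coincide, a contradiction. ∎

## 3 Uncorrected Error Patterns

Fix a Tanner graph $\mathcal G$ and a set $T$ of positions. An *instance* is a triple $(R,H,y)$, where $R$ is a finite commutative ring, $H$ has Tanner graph $\mathcal G$ and its nonzero entries are units, and $y$ has support exactly $T$.

Take an indeterminate $h_{j,i}$ for each edge of $\mathcal G$, and let $\Lambda=\mathbb Z[h_{j,i}^{\pm1}]$. A matrix $G$ over $\Lambda$ gives a matrix $G(H)$ over $R$ by substitution.

**Theorem 3.1.** *There are finitely many matrices $G_1,\dots,G_s$ over $\Lambda$, depending only on $\mathcal G$ and $T$, with the following property. In every instance $(R,H,y)$, the vector $y$ is not corrected if and only if*
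$$G_l(H)\,(y_i)_{i\in T}=0\quad\text{for some } l.$$

Let $M$ be the free $\Lambda$-module with basis $(Y_i)_{i\in T}$. An instance defines an evaluation map $M\to R$, by $h_{j,i}\mapsto H_{j,i}$ and $Y_i\mapsto y_i$. We denote the instance and this map by the same letter. The kernel of the map is a submodule of $M$.

The main step is to show that success is always explained by finitely many non-vanishing conditions, which remain sufficient over every other ring.

**Proposition 3.2.** *Let $\psi$ be a corrected instance. There is a finite set $\Delta\subset M\setminus\ker\psi$ such that the kernel of every uncorrected instance meets $\Delta$.*

**Proof.** Write $\psi=(R,H,y)$. Adjoin a symbol $*$ to $R$. Call a word on $\mathcal I_j$ *admissible* if it lies in $\mathcal C_j$ or contains at least two stars.

Distributions on admissible words, with consistent marginals, can be *filled in* to give a point of $\mathcal Q$. To do so, replace the stars of each word by a uniformly random solution of the check. Since there are at least two stars and the labels are units, each replaced symbol is uniform on $R$. The marginals therefore remain consistent.

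Define finite subsets of $M$ as follows. Let $B_0=\{0\}\cup\{Y_i:i\in T\}$. Let $B_{k+1}$ consist of $B_k$ and all elements
$$-h_{j,i}^{-1}\sum_{i'\in\mathcal I_j\setminus\{i\}}h_{j,i'}\,\beta_{i'},\qquad i\in\mathcal I_j,\quad \beta_{i'}\in B_k.\tag{3}$$

Suppose that the proposition is false, and fix $N\ge1$. Taking $\Delta=(B_N-B_N)\setminus\ker\psi$, we obtain an uncorrected instance $\varphi=(R',H',y')$ such that
$$\varphi(\beta)=\varphi(\beta')\ \Longrightarrow\ \psi(\beta)=\psi(\beta')\qquad(\beta,\beta'\in B_N).\tag{4}$$
Choose a point $(f,w)$ of its polytope with $\sum_i\mu_i=1$ and cost at most $0$.

The sets $D_k=\varphi(B_{k+1})\setminus\varphi(B_k)$, for $0\le k<N$, are disjoint and avoid $0$. Hence some $k$ has $\sum_i f_i(D_k)\le1/N$. Define $\pi:R'\to R\cup\{*\}$ by $\pi(\varphi(\beta))=\psi(\beta)$ for $\beta\in B_k$, and by $\pi=*$ elsewhere. This is well defined by (4).

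We claim that $\pi$ maps each local codeword $b$ having no entry in $D_k$ to an admissible word. This is clear if two entries lie outside $\varphi(B_k)$. Otherwise there is an $i$ such that $b_{i'}=\varphi(\beta_{i'})$, with $\beta_{i'}\in B_k$, for all $i'\ne i$. Then $b_i=\varphi(\beta)$, where $\beta\in B_{k+1}$ is the element (3). Since $b_i\notin D_k$, we have $b_i\in\varphi(B_k)$, and (4) gives $\pi(b_i)=\psi(\beta)$. Thus $\pi(b)\in\mathcal C_j$, as claimed.

The images of $f$ and $w$ under $\pi$ have consistent marginals. At each check they give probability at most $1/N$ to inadmissible words. They are distributions on finite sets which do not depend on $N$. Let $N\to\infty$ along a subsequence on which they converge, and on which the numbers $\mu_i$ and $a_i=f_i(y'_i)$, $i\in T$, also converge. The limit $(\tilde f,\tilde w)$ uses only admissible words, and the limiting numbers satisfy
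$$\tilde f_i(0)\ge1-\mu_i,\qquad \tilde f_i(y_i)\ge a_i\ \ (i\in T),\qquad \sum_{i\notin T}\mu_i\le\sum_{i\in T}a_i .$$

Filling in gives a point of cost at most $0$ for $\psi$. As $\psi$ is corrected, this is the zero point. Hence all $a_i=0$, and so $\mu_i=0$ for $i\notin T$.

The limits $\mu_i$ still sum to $1$ and satisfy (2). Their support is therefore a nonempty set $S\subseteq T$ which no check meets exactly once. Put stars on $S$ and zeros elsewhere, and fill in. The result has negative cost for $\psi$, a contradiction. ∎

**Proof of Theorem 3.1.** We show that each submodule $J\subseteq M$ has a finite family $\mathcal F(J)$ of submodules containing $J$, with this property: an instance whose kernel contains $J$ is uncorrected if and only if its kernel contains a member of $\mathcal F(J)$.

By the Hilbert basis theorem $M$ is Noetherian, so we may assume the statement for all submodules strictly containing $J$. If no corrected instance has kernel containing $J$, take $\mathcal F(J)=\{J\}$. Otherwise, apply Proposition 3.2 to such an instance. The resulting set $\Delta$ is disjoint from $J$, and we take
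$$\mathcal F(J)=\bigcup_{g\in\Delta}\mathcal F(J+\Lambda g).$$

Finally, each member of $\mathcal F(0)$ is finitely generated. Its generators form the rows of one matrix $G_l$. ∎

**Corollary 3.3.**

1. *Over $\mathbb F_q$, for each labelling of $\mathcal G$, either no vector with support $T$ is corrected, or all but a fraction at most $s/(q-1)$ of them are.*
2. *For fixed $\mathcal G$, the decoder output over any finite field can be found with a number of field operations and zero tests which is bounded independently of the field.*
3. *For a fixed integer matrix $H$, the number of errors corrected over $\mathbb F_p$ is the same for all sufficiently large primes $p$.*

**Proof.**

1. Either some $G_l(H)$ is zero, or each has a nonzero row. A nonzero linear form vanishes on at most a fraction $1/(q-1)$ of the vectors with support $T$.

2. The support of a corrected vector contains no nonzero codeword, by (1). So for each $T$ we solve the syndrome equations on $T$. If the solution is unique and has support $T$, we test it by Theorem 3.1.

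3. For $p>n$, the kernel of $G_l(H)$ contains a vector with support $T$ if and only if no unit vector lies in its row space. For large $p$, this rank condition holds modulo $p$ exactly when it holds over $\mathbb Q$. ∎

## 4 Parity-Check Matrices from Set Equations

**Definition 4.1.** A *set system* $\mathcal S$ has unknowns $X_1,\dots,X_r$, ranging over subsets of $\mathbb N$. Each unknown $X$ has one equation, of one of the forms
$$X=\{1\},\qquad X=Y\cap Z,\qquad X=Y\cup Z,\qquad X=Y+Z,$$
where $Y$ and $Z$ are unknowns and $Y+Z$ is the sumset. In the second and third forms, $Y$ and $Z$ must precede $X$.

The system has a unique solution $X\mapsto L(X)$, by induction first on the integer and then on the index of the unknown. We put $L(\mathcal S)=L(X_r)$.

**Theorem 4.1** (Jeż and Okhotin [10], [11]).

1. *It is undecidable whether a given set system has $L(\mathcal S)=\mathbb N$.*
2. *There is a fixed set system $\mathcal S_0$ for which deciding whether $\nu\in L(\mathcal S_0)$, with $\nu$ written in binary, is EXPTIME-complete.*

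These results may be stated for conjunctive grammars over a one-letter alphabet. Part 1 is then the undecidability of equality to a fixed language, here the language of all nonempty words. To pass to Definition 4.1, put the grammar in binary normal form [12], identify words with their lengths, and split each rule into single operations.

We now build a matrix $H(\mathcal S)$ with entries in $\{0,1\}$.

**Blocks.** A *block* $V$ is a set of $K_V$ code positions, each marked positive or negative. They are joined into a tree by checks of weight two, each of which joins positions of opposite signs. In any point of $\mathcal Q$, the positive positions share one distribution $f_V$, and the negative positions have its image under negation. We put $\mu_V=1-f_V(0)$.

An equation between sums of blocks is made into a check by taking a fresh positive position for each term on the left, and a fresh negative position for each term on the right. A point of $\mathcal Q$ then amounts to a distribution $f_V$ for each block, together with a random solution of each equation in which every term has the distribution of its block. Two terms naming the same block are separate random variables.

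Let $\ell$ be the least integer with $2^\ell\ge10r^2$, so that $4\le\ell\le2r+2$. We use the following blocks:

- blocks $u_0,u_1,\dots,u_\ell$, where we write $u=u_\ell$;
- the *main* blocks, namely $X_1,\dots,X_r$ and two further blocks $A_X,B_X$ for each $X$ defined by a union or a sumset, where we write $\Omega=X_r$;
- the *slack* blocks introduced below.

**Equations.** The *chain* consists of the equations
$$u_{i-1}=u_i+u_i+u_i+u_i+u_i+u_i\qquad(1\le i\le\ell),$$
and the *generator* is the equation
$$u+\Omega=\Omega+\Omega+\Omega+\Omega+\Omega+\Omega .$$

Every other equation has the form $U=V+W$, and is designated a *split* or a *sum*. We write $V\preceq U$ for a split $U=V+W$ in which $W$ is a new slack block. For each main block $V\ne\Omega$ we impose the *bounding* split $V\preceq\Omega$. For each equation of $\mathcal S$ we impose the following.

| Equation of $\mathcal S$ | Equations between blocks |
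|---|---|
| $X=\{1\}$ | $X\preceq u$ |
| $X=Y\cap Z$ | $X\preceq Y$, $\ X\preceq Z$ |
| $X=Y\cup Z$ | the split $X=A_X+B_X$, $\ A_X\preceq Y$, $\ B_X\preceq Z$ |
| $X=Y+Z$ | the sum $X=A_X+B_X$, $\ A_X\preceq Y$, $\ B_X\preceq Z$ |

**Block sizes.** To a split $U=V+W$ we attach the linear form $\sigma=\mu_V+\mu_W-\mu_U$. To a sum we attach $\tau=2\mu_U-\mu_V-\mu_W$. Put
$$P=\sum_{i=1}^{\ell}2^{i+2}\mu_{u_i}+6\cdot2^{\ell+1}\mu_\Omega+24r\sum_{\text{bounding splits}}\sigma+5\sum_{\text{other splits}}\sigma+\sum_{\text{sums}}\tau .\tag{5}$$
Let $K_{u_0}=2$. For every other block $V$, let $K_V$ be the coefficient of $\mu_V$ in $P$.

There are at most $3r$ bounding splits, and at most $3r$ equations from the table. This gives the following bounds.

| Block | Size | Occurrences in equations |
|---|---|---|
| $u_i$, $2\le i<\ell$ | $\ge16$ | $7$ |
| $u$ | $\ge4\cdot 2^\ell-5r\ge35r^2$ | $\le r+7$ |
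| $\Omega$ | $\ge12\cdot2^\ell-72r^2-15r\ge33r^2$ | $\le6r+7$ |
| other main blocks | $\ge24r-15r=9r$ | $\le3r+1$ |
| slack blocks | $\ge5$ | $1$ |

In each case the size is at least twice the number of occurrences. We may therefore take these blocks, and also $u_0$, to be paths with alternating signs.

The block $u_1$ has size $8$, with six negative and two positive positions. Join one positive position to four negative ones. Join the other to the remaining two and to one of those four, and use it in the chain.

The matrix $H(\mathcal S)$ has $O(r^2)$ columns, row weights at most $8$ and column weights at most $4$. It is computed in polynomial time. We list the positive and the negative position of $u_0$ first.

By the first chain equation, every nonzero point of $\mathcal Q$ has $\mu_V>0$ for some $V\ne u_0$. Every such block has $K_V\ge5$. Hence $P>0$ at every nonzero point, and the code has minimum distance at least $5$ over every ring. The code is not trivial, since the values of $X_1,\dots,X_r$ can be chosen freely.

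## 5 Decoder Performance

**Theorem 5.1.** *Let $\mathcal S$ be a set system with $r$ unknowns, and consider $H(\mathcal S)$ over any finite ring $R$.*

1. *If $L(\mathcal S)=\mathbb N$, then the decoder fails strictly on $y=(1,-1,0,\dots,0)$.*
2. *If $\nu\in\mathbb N\setminus L(\mathcal S)$, then the decoder corrects every vector of weight at most two whose nonzero entries have additive order greater than $10r\nu$.*

The idea is as follows. Two errors in $u_0$ can just pay the cost $P$. To do so, they must place mass on every positive integer in $\Omega$, while each $f_X$ stays within $L(X)$.

**Proof.**

**1.** We first assign weights to nonzero integer solutions of the equations. Put
$$f_{u_i}(1)=\tfrac65\,6^{\ell-i},\qquad f_X(t)=6^{-t}\quad\text{for } t\in L(X),$$
with no weight on other nonzero integers. In particular, $f_\Omega(t)=6^{-t}$ for all $t\ge1$.

- In the $i$-th chain equation, use the six solutions with $1$ on the left and a single $1$ on the right. Give each the weight $f_{u_i}(1)$.
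- In the generator, for each $t\ge0$, use the six solutions with $(1,t)$ on the left and a single nonzero term $t+1$ on the right. Give each the weight $6^{-t-1}$.
- For $X=Y\cup Z$, let $f_{A_X}$ be the restriction of $f_X$ to $L(Y)$, and let $f_{B_X}=f_X-f_{A_X}$.
- For $X=Y+Z$, write each $t\in L(X)$ as $t'+t''$ with $t'\in L(Y)$ and $t''\in L(Z)$. Give this solution the weight $6^{-t}$, and let $f_{A_X},f_{B_X}$ be the resulting marginals. Since $\sum_{t>t'}6^{-t}\le6^{-t'}$, we have $f_{A_X}\le f_Y$, and likewise $f_{B_X}\le f_Z$.

Whenever $V\preceq U$ we now have $f_V\le f_U$, and we give the slack block the weights $f_U-f_V$. In every split $U=V+W$, use the solutions $t=t+0$ and $t=0+t$, with weights $f_V(t)$ and $f_W(t)$.

All marginals on nonzero integers agree. Let $\mu_V$ denote the total weight of $f_V$. Then every $\sigma$ and every $\tau$ is zero. Writing $a_0=f_{u_0}(1)$, we have $\mu_{u_i}=6^{-i}a_0$ and $6\mu_\Omega=6^{-\ell}a_0$. Hence
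$$P=4a_0\sum_{i=1}^\ell3^{-i}+2\cdot3^{-\ell}a_0=2a_0 .$$

Now map $\mathbb Z$ into $R$ and discard the weight on zero words. The marginals on nonzero symbols still agree, and $f_{u_0}(1)$ is unchanged. No $\mu_V$ increases. Moreover $\mu_\Omega$ decreases, since $f_\Omega$ has weight on the multiples of the characteristic. All coefficients of $P$ are positive, so
$$\operatorname{cost}_y=P-2f_{u_0}(1)<0 .$$
Scaling gives the required point of $\mathcal Q$.

**2.** Fix a nonzero point of $\mathcal Q$. A block $V$ containing $\theta$ errors contributes at least $(K_V-2\theta)\mu_V$ to the cost. If at most one error lies in $u_0$, then $u_0$ contributes at least $0$, and every other block contributes at least $\mu_V$. The cost is then positive.

If both errors lie in $u_0$, then $y=(e,-e',0,\dots,0)$ and the cost is $P-f_{u_0}(e)-f_{u_0}(e')$. It therefore suffices to prove that
$$P>2f_{u_0}(e)\tag{6}$$
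whenever $e$ has additive order greater than $2k$, where $k=5r\nu$.

Let $E=\{e,2e,\dots,ke\}$, and call a symbol *stray* if it lies outside $E\cup\{0\}$. Note that $-e$ and $(k+1)e$ are stray. Let $\beta_V$ be the mass of $f_V$ on stray symbols. Put
$$a_i=f_{u_i}(e),\qquad c_i=\mu_{u_i}-a_i,\qquad a=a_\ell .$$

*Step 1: the chain.* If a sum equals $e$, then either one of its terms equals $e$, or at least two terms lie outside $\{0,e\}$. Thus
$$a_{i-1}\le6a_i+3c_i .\tag{7}$$
Since $4\mu_{u_i}=(6a_i+3c_i)-2a_i+c_i$, multiplying by $2^i$ and summing gives
$$\sum_{i=1}^\ell2^{i+2}\mu_{u_i}\ \ge\ 2a_0-2^{\ell+1}a+\sum_{i=1}^\ell c_i .\tag{8}$$

*Step 2: the generator.* Let $\eta=4^{-k}$. Define $g(0)=0$, $g(te)=4^{t-k-1}$ for $1\le t\le k$, and $g=1$ on stray symbols. Every solution of $v+x=z_1+\dots+z_6$ satisfies
$$(1-\eta)[v=e]\ \le\ \sum_{l=1}^6\Big([z_l\ne0]-\tfrac12g(z_l)\Big)+2g(x).$$
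To see this, note that the right side is nonnegative, so we may assume $v=e$. There are three cases.

- If two or more $z_l$ are nonzero, the right side is at least $1$.
- If none is nonzero, then $x=-e$ and the right side is $2$.
- If exactly one is nonzero, it equals $x+e$, and $g(x+e)\le4g(x)+\eta$.

Taking expectations, we obtain
$$\Gamma:=6\mu_\Omega-(1-\eta)a\ \ge\ \sum_\alpha g(\alpha)f_\Omega(\alpha)\ \ge\ \beta_\Omega\ \ge\ 0 .\tag{9}$$

*Step 3: splits and sums.* Let $v,w$ be the random right-hand terms of an equation $U=V+W$. For a split,
$$\sigma=\mathbb E\big([v\ne0]+[w\ne0]-[v+w\ne0]\big)\ge\Pr(v\ne0,\ w\ne0).$$
Hence, for every set $S$ of nonzero symbols,
$$f_V(S)\le f_U(S)+\sigma,\qquad f_U(S)\le f_V(S)+f_W(S)+\sigma .\tag{10}$$

For a sum, let $\rho$ be the probability that $(v,w)$ is neither $(0,0)$ nor in $E\times E$. Then $\tau$ is the expectation of $2[v+w\ne0]-[v\ne0]-[w\ne0]$, which is always at least $-2$. If neither $v$ nor $w$ is stray, this quantity equals $1$ when exactly one of them is zero, and equals $0$ otherwise. Therefore
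$$\tau\ge\rho-3(\beta_V+\beta_W).$$
By (9) and (10), $\beta_V\le\Gamma+\sigma$, where $\sigma$ belongs to the bounding split of $V$. The same holds for $W$. The right-hand blocks of the sums are distinct, and there are at most $2r$ of them. So
$$\sum_{\text{sums}}\tau\ \ge\ \sum_{\text{sums}}\rho-6r\,\Gamma-3\sum_{\text{bounding splits}}\sigma .\tag{11}$$

Define the total *defect*
$$D=\sum_{i=1}^\ell c_i+3\Gamma+\sum_{\text{splits}}\sigma+\sum_{\text{sums}}\rho ,$$
all of whose terms are nonnegative. We substitute (8) and (11) into (5), and use $6\mu_\Omega-a=\Gamma-\eta a$ and $2^{\ell+1}\ge6r+3$. This gives
$$P-2a_0\ \ge\ D-2^{\ell+1}\eta a .\tag{12}$$
It remains to bound $D$ from below. We do so by estimating $f_\Omega(\nu e)$ in two ways.

*Step 4: the upper estimate.* For an unknown $X$ and $0\le t\le\nu$, put
$$S_X(t)=\{t'e:\ 1\le t'\le t,\ t'\notin L(X)\},\qquad F_X(t)=f_X(S_X(t)).$$
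Thus $F_X(0)=0$. For $t\ge1$ we have the following bounds.

- If $X=\{1\}$, then $e\notin S_X(t)$. By (10), $F_X(t)\le c_\ell+\sigma\le D$.
- If $X=Y\cap Z$, then $S_X(t)=S_Y(t)\cup S_Z(t)$. If $X=Y\cup Z$, then $S_X(t)=S_Y(t)\cap S_Z(t)$. In either case, (10) applied to the splits in the table gives
$$F_X(t)\le F_Y(t)+F_Z(t)+D .$$
- If $X=Y+Z$, then outside an event of probability $\rho$, a nonzero solution of the sum has right-hand terms $t'e,t''e\in E$. Suppose that its left-hand term lies in $S_X(t)$. Since $e$ has order greater than $2k$, we get $t'+t''\le t$ and $t'+t''\notin L(X)$. Hence $t'e\in S_Y(t-1)$ or $t''e\in S_Z(t-1)$. By (10),
$$F_X(t)\le F_Y(t-1)+F_Z(t-1)+D .$$

Order the $r\nu$ pairs $(t,i)$, with $1\le t\le\nu$ and $1\le i\le r$, lexicographically. By induction, the $N$-th pair has $F_{X_i}(t)\le(2^N-1)D$. Since $\nu\notin L(X_r)$,
$$f_\Omega(\nu e)\le(2^{r\nu}-1)D .\tag{13}$$

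*Step 5: the lower estimate.* In a solution of the generator, let $\zeta$ be the number of nonzero $z_l$. Call the solution *regular* if it is zero, or if $v=e$ and $\zeta=1$. The quantity
$$\zeta-[v=e]+2[x=-e]+[v\notin\{0,e\}]$$
is nonnegative, and it is at least $1$ on irregular solutions. The probability of an irregular solution is therefore at most
$$6\mu_\Omega-a+2\beta_\Omega+c_\ell\le3\Gamma+c_\ell\le D .$$

In a regular solution with $v=e$, the nonzero right-hand term is $x+e$. Using $\mu_\Omega\le(a+\Gamma)/6$, we get
$$6f_\Omega(e)\ge a-\mu_\Omega-D\ge\tfrac56a-2D,$$
$$6f_\Omega((t+1)e)\ge f_\Omega(te)-D\qquad(1\le t<\nu).$$
By induction,
$$f_\Omega(\nu e)\ge\tfrac56\,6^{-\nu}a-D\ge8^{-\nu}a-D .$$
Together with (13), this gives $D\ge2^{-(r+3)\nu}a$.

Finally, $2k=10r\nu\ge(r+3)\nu+\ell+2$, so that $2^{\ell+1}\eta a\le D/2$. By (12), $P-2a_0\ge D/2$. This proves (6) if $D>0$. If $D=0$, then $a=0$ and all of $c_1,\dots,c_\ell$ vanish. In that case (7) gives $a_0=0$, and (6) holds because $P>0$. ∎

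## 6 Undecidability and Complexity

In this section, a *sparse matrix* is a matrix with entries in $\{0,1\}$, row weights at most $8$ and column weights at most $4$, whose code has minimum distance at least $5$ over every finite ring. For such a matrix, ML decoding always corrects two errors.

**Theorem 6.1.**

1. *It is undecidable, given a sparse matrix, whether there is a finite ring over which the LP decoder corrects two errors. It is also undecidable whether there is such a finite field, and whether $\mathbb F_p$ has this property for all sufficiently large primes $p$.*
2. *Among sparse matrices for which such a ring exists, the size of the smallest one is not bounded by any computable function of the code length.*
3. *No algorithm computes, from $\mathcal G$ and $T$, matrices $G_1,\dots,G_s$ as in Theorem 3.1.*

**Proof.**

1. If $L(\mathcal S)=\mathbb N$, then no ring works for $H(\mathcal S)$, by part 1 of Theorem 5.1. If $\nu\notin L(\mathcal S)$, then $\mathbb F_p$ works for every $p>10r\nu$, by part 2. Now apply Theorem 4.1.

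2. Given such a bound, we could list all rings up to that size and test each by solving finitely many linear programs. This would contradict part 1.

3. Take the graph of $H(\mathcal S)$, with $T=\{1,2\}$. Set all labels to $1$, and let $y=(1,-1,0,\dots,0)$. Some $G_l$ annihilates $(1,-1)$ over $\mathbb Z$ if and only if $y$ is uncorrected over $\mathbb F_p$ for all large $p$. By Theorem 5.1, this happens if and only if $L(\mathcal S)=\mathbb N$. ∎

**Theorem 6.2.** *Consider the following problem: given a $0/1$ matrix $H$, an integer $q\ge2$ in binary, and $y\in\mathbb Z_q^n$, decide whether the LP decoder over $\mathbb Z_q$ corrects $y$. This problem is EXPTIME-complete, and hence has no polynomial-time algorithm. This remains true when $H$ is sparse, $q$ is a power of two, and $y$ has weight two.*

**Proof.** The linear program has at most $nq+mq^n$ variables. We minimize the cost subject to $\sum_i\mu_i=1$, which takes exponential time.

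For hardness, take $\mathcal S_0$ from Theorem 4.1, and let $\nu\ge2$ be given in binary. Write $I_t=\{1,\dots,t\}$. We have
$$I_{2t}=\{1\}\cup(I_t+I_t),\qquad I_{t+1}=\{1\}\cup(I_t+\{1\}),\qquad \mathbb N=\{1\}\cup(\mathbb N+\{1\}).$$
The set $\{\nu\}$ is obtained by doubling and adding $\{1\}$. Hence we can build a set system $\mathcal S$, with $r=O(\log\nu)$ unknowns, such that
$$L(\mathcal S)=L(\mathcal S_0)\cup I_{\nu-1}\cup(\{\nu\}+\mathbb N).$$

Let $q$ be the least power of two greater than $10r\nu$. By Theorem 5.1, the decoder for $H(\mathcal S)$ over $\mathbb Z_q$ corrects $(1,-1,0,\dots,0)$ if and only if $\nu\notin L(\mathcal S_0)$. The reduction takes time polynomial in $\log\nu$, and EXPTIME is closed under complement. Finally, $\mathrm P\ne\mathrm{EXPTIME}$ by the time hierarchy theorem. ∎

The failures in Theorem 5.1 are strict, so the hardness in this section does not depend on how ties are broken. It does concern the exact outcome of the decoder: the negative cost that we construct is exponentially small in the characteristic. Also, the labels are prescribed in Theorem 6.1. We do not know whether the existence of a suitable ring remains undecidable when the edge labels may be chosen as well.

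## 7 The Ternary Golay Code

The ring already matters for the code simulated in [2]. The dual of the $(11,6,5)$ ternary Golay code has $132$ words of weight $6$ and $110$ words of weight $9$. It takes all values equally often on any four positions [14]. Let $H$ be the $66\times11$ matrix with entries in $\{0,\pm1\}$ whose rows are the dual words of weight $6$, up to sign.

**Proposition 7.1.** *With this matrix, the LP decoder corrects two errors over $\mathbb F_3$, and fails strictly on every double error over $\mathbb F_2$.*

**Proof.**

1. Over $\mathbb F_3$, fix two positions $i_1,i_2$ which include all the errors. For a third position $i$ and $\gamma=\pm1$, nine dual words $h$ have $(h_{i_1},h_{i_2},h_i)=(1,0,\gamma)$. Their total weight on the other eight positions is $48$. If $N$ of them have weight $6$, then $4N+7(9-N)=48$, so $N=5$. For $\gamma=0$, the same count gives $N=8$.

   Thus $18$ checks have $(h_{i_1},h_{i_2})=(1,0)$. As in (7), each of them gives, for $e\ne0$,
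$$f_{i_1}(e)\le\sum_{i\ne i_1,\ h_i\ne0}\Big(f_i(-h_ie)+\tfrac12f_i(h_ie)\Big).$$
Summing these inequalities yields $f_{i_1}(e)\le\frac5{12}\mu$, where $\mu=\sum_{i\ne i_1,i_2}\mu_i$. The same holds for $i_2$. Hence the cost is at least $\mu/6$. If $\mu=0$, then the point is zero by (2).

2. Over $\mathbb F_2$, give weight $5\varepsilon$ to the two error positions and weight $\varepsilon$ to the other nine. A check containing exactly one error pairs it with each of its five other positions. Any other check pairs up positions of equal weight. For small $\varepsilon>0$ this defines a point of $\mathcal Q$, and its cost is $9\varepsilon-10\varepsilon<0$. ∎

The ternary Golay code is perfect. So on the ternary symmetric channel, LP decoding with this matrix coincides with ML decoding.
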